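# An Elementary Proof of the Pseudoresidual Form of the Representer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized kernel regression with a convex, possibly nonsmooth, loss is studied. Dinuzzo, Neve, De Nicolao and Gianazza showed that each coefficient of the estimator is a nondecreasing Lipschitz function of its pseudoresidual, and that this function is affine on explicit intervals attached to the corners of the loss. A short, self-contained proof of this theorem is given. The coefficients are obtained from a least squares problem over a box. The functions are given by a sup-min formula, from which their properties can be read directly. The argument needs no earlier representer theorem, subdifferential calculus, duality, implicit functions or resolvents. It applies to every finite convex loss and allows a singular kernel matrix. The degrees of freedom of Support Vector Regression (SVR) are recovered as a consequence.

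**Keywords:** representer theorem, reproducing kernel Hilbert spaces, pseudoresiduals, convex loss functions, support vector regression

## 1. Introduction

Many kernel estimators, SVR among them, minimize an empirical loss plus a squared norm in a Reproducing Kernel Hilbert Space (RKHS). By the classical representer theorem, the minimizer is a finite combination of kernel sections (Kimeldorf and Wahba, 1971; Schölkopf et al., 2001). That theorem does not determine the coefficients, and for losses with corners they cannot be found by setting a gradient to zero.

Steinwart (2003) and De Vito et al. (2004) used subdifferential calculus to describe the coefficients by inclusions. Optimality conditions of the same kind follow from Fenchel duality (Rifkin and Lippert, 2007). Starting from the inclusions, Dinuzzo et al. (2007, Theorem 1) obtained equations $a_i=S_i(\eta_i)$, where $\eta_i$ is the pseudoresidual and $S_i$ is nondecreasing and Lipschitz. Their proof constructs $S_i$ locally by the Implicit Function Theorem, treats the corners separately, and checks that the pieces join continuously.

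Later work extended the equations to arbitrary convex losses (Dinuzzo and De Nicolao, 2009). The shortest derivation known to us, and the closest to this paper, is that of Dinuzzo (2010, Theorem 1 and Corollary 1). It obtains the inclusions from the subdifferential rules and solves them by means of a resolvent. Argyriou et al. (2013) discuss similar fixed-point equations in terms of proximity operators. This approach removes the case analysis, but it relies on general theorems of convex analysis both for the inclusions and for the properties of $S_i$.

The contribution of this paper is a proof that replaces both groups of theorems by two brief computations. The first takes a single one-sided derivative of the cost, and yields the kernel expansion together with the bounds on its coefficients. The second evaluates an explicit formula for $S_i$, and yields the equations together with the affine pieces. Only the proof is offered as new, since the theorem and its extension to all convex losses are known.

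Both computations adapt classical ideas. The direction used in the first is the steepest descent direction of nonsmooth optimization, that is, the opposite of the shortest subgradient (Hiriart-Urruty and Lemaréchal, 1993). The second writes the crossing of a line and a monotone graph as a supremum of minima, as in the integral of Sugeno (1974). The Lipschitz parametrization of monotone graphs goes back to Minty (1962), and the construction of Lipschitz functions as suprema to McShane (1934). No result from these works is needed below.

Section 2 fixes the notation. Section 3 proves the theorem, compares the proof with the earlier ones, and specializes the result to SVR. Section 4 concludes.

## 2. Preliminaries

Let $(\mathbf x_i,y_i)$, $i\in I=\{1,\dots,\ell\}$, be training data with real outputs, and let $\mathcal H$ be a real RKHS with kernel $K$. Write $K_i=K(\mathbf x_i,\cdot)$, so that $\langle f,K_i\rangle=f(\mathbf x_i)$ for all $f\in\mathcal H$. The numbers $k_i=K(\mathbf x_i,\mathbf x_i)$ are assumed positive, as they must be in the original statement, which divides by them.

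Given $C>0$ and a convex function $V:\mathbb R\to\mathbb R$, the estimator is

$$
\hat f=\arg\min_{f\in\mathcal H}H[f],\qquad H[f]=C\sum_{i\in I}V\big(f(\mathbf x_i)-y_i\big)+\frac12\|f\|^2. \tag{1}
$$

The original theorem takes the existence and uniqueness of $\hat f$ for granted. For completeness, they are verified in Appendix A.

Since the difference quotients of $V$ are nondecreasing, $V$ has finite left and right derivatives $D^-$ and $D^+$ at every point, and

$$
D^-(\gamma)\le D^+(\gamma)\le D^-(\gamma')\qquad\text{whenever }\gamma<\gamma'. \tag{2}
$$

This is all that the proof of the theorem uses about $V$. In particular,

$$
A(r):=\big[-CD^+(r),\,-CD^-(r)\big]
$$

is a nonempty compact interval for each $r\in\mathbb R$. With $r_i:=\hat f(\mathbf x_i)-y_i$, the representation of Steinwart (2003) and De Vito et al. (2004) reads

$$
\hat f=\sum_{i\in I}a_iK_i,\qquad a_i\in A(r_i)\quad\text{for all }i\in I. \tag{3}
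$$

It is not assumed here, and will be proved as part of Theorem 1.

## 3. Quantitative Representation and Degrees of Freedom

Following Dinuzzo et al. (2007), associate with a coefficient vector $\mathbf a$ the *pseudoresiduals*

$$
\eta_i:=y_i-\sum_{j\ne i}a_jK(\mathbf x_i,\mathbf x_j).
$$

For $\eta\in\mathbb R$, set

$$
S_i(\eta):=\sup_{\gamma\in\mathbb R}\ \min\left\{\frac{\eta+\gamma}{k_i},\ -CD^+(\gamma)\right\}. \tag{4}
$$

Observe that $S_i$ depends only on $V$, $C$ and $k_i$.

**Theorem 1** *The solution of (1) has a representation (3), and the coefficients of every such representation satisfy*

$$
a_i=S_i(\eta_i),\qquad i\in I.
$$

*Each $S_i$ is finite, nondecreasing and Lipschitz continuous on $\mathbb R$, with constant $1/k_i$. Moreover, for every $r\in\mathbb R$,*

$$
S_i(\eta)=\frac{\eta+r}{k_i}\qquad\text{whenever}\quad \eta\in\Big[-\big(r+Ck_iD^+(r)\big),\ -\big(r+Ck_iD^-(r)\big)\Big]. \tag{5}
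$$

**Proof.** *The representation.* Choose $\mathbf a$ in the compact box $A(r_1)\times\dots\times A(r_\ell)$ so as to minimize $\|h\|^2$, where

$$
h:=\sum_{i\in I}a_iK_i-\hat f .
$$

The partial derivative of $\|h\|^2$ with respect to $a_i$ is $2h(\mathbf x_i)$. Hence $a_i$ is the left endpoint $-CD^+(r_i)$ if $h(\mathbf x_i)>0$, and the right endpoint $-CD^-(r_i)$ if $h(\mathbf x_i)<0$. In both cases, and trivially when $h(\mathbf x_i)=0$, the right derivative of $t\mapsto CV(r_i+t\,h(\mathbf x_i))$ at $t=0$ equals $-a_ih(\mathbf x_i)$. Since $\hat f$ minimizes $H$,

$$
0\le\lim_{t\to0^+}\frac{H[\hat f+th]-H[\hat f]}{t}=-\sum_{i\in I}a_ih(\mathbf x_i)+\langle\hat f,h\rangle=-\|h\|^2 .
$$

Thus $h=0$, which is (3).

*The equations.* Put $b=(\eta+r)/k_i$. The condition on $\eta$ in (5) says exactly that $b\in A(r)$. Under this condition, (2) gives

$$
-CD^+(\gamma)\le b\quad\text{for }\gamma\ge r,\qquad\qquad \frac{\eta+\gamma}{k_i}<b\le-CD^+(\gamma)\quad\text{for }\gamma<r.
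$$

So the minimum in (4) never exceeds $b$, and it tends to $b$ as $\gamma\to r^-$. This proves (5). Evaluating any representation (3) at $\mathbf x_i$ gives $(\eta_i+r_i)/k_i=a_i\in A(r_i)$. Therefore (5), with $r=r_i$, yields $S_i(\eta_i)=a_i$.

*Monotonicity and Lipschitz continuity.* Increasing $\eta$ by $\delta\ge0$ raises each minimum in (4) by an amount between $0$ and $\delta/k_i$. Hence

$$
S_i(\eta)\le S_i(\eta+\delta)\le S_i(\eta)+\delta/k_i .
$$

By (5), $S_i$ is finite somewhere. These inequalities then show that it is finite everywhere, nondecreasing, and Lipschitz with constant $1/k_i$. ■

**Remark 1** *Theorem 1 of Dinuzzo et al. (2007) concerns losses that are twice differentiable outside a finite set $\{\gamma_1,\dots,\gamma_N\}$, and its affine pieces are the cases $r=\gamma_j$ of (5). If the kernel matrix $\mathbf K=[K(\mathbf x_i,\mathbf x_j)]$ is nonsingular, $\hat f$ has only one expansion in the $K_i$, so the equations hold for that expansion. If $\mathbf K$ is singular, they hold for all coefficients satisfying (3), which are the ones treated by the original proof. Some such selection is necessary: for $\ell=2$, $K\equiv1$ and $V\equiv0$, one has $\hat f=0=K_1-K_2$, whereas $S_i\equiv0$.*

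**Remark 2** *A proof of the same statement along the lines of Dinuzzo (2010) has four ingredients:*

- *(a) the classical representer theorem, to pass to finite dimension;*
- *(b) the sum and chain rules for subdifferentials;*
- *(c) a decomposition along the null space and range of $\mathbf K$, to remove the factor $\mathbf K$ produced by the chain rule;*
- *(d) the theorem that the resolvent of an inverse subdifferential is everywhere defined, single-valued and firmly nonexpansive (Minty, 1962; Moreau, 1965).*

*Applying (b) directly in $\mathcal H$ avoids (a) and (c), and (b) can be exchanged for a duality theorem. These variants still need one general theorem to reach (3) and another to invert it. In the proof above, the first step replaces (a)–(c). It is short because a minimum over a box can be tested one coordinate at a time. Formula (4) replaces (d). It defines $S_i$ outright, so no inclusion has to be shown solvable, uniquely solvable or stable under perturbation.*

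The rest of this section recovers the known consequences for SVR. Let $V(r)=\max\{0,|r|-\varepsilon\}$ with $\varepsilon>0$.

**Corollary 1** *For the $\varepsilon$-insensitive loss,*

$$
S_i(\eta)=\operatorname{sign}(\eta)\,\min\left\{C,\ \frac{\max\{0,|\eta|-\varepsilon\}}{k_i}\right\}.
$$

**Proof.** By (5), $S_i(k_ib-r)=b$ whenever $b\in A(r)$. The possibilities are listed below, and the third column covers $\mathbb R$.

| $r$ | $A(r)$ | range of $\eta=k_ib-r$ | $S_i(\eta)$ |
|---|---|---|---|
| $r>\varepsilon$ | $\{-C\}$ | $(-\infty,\,-\varepsilon-Ck_i)$ | $-C$ |
| $r=\varepsilon$ | $[-C,0]$ | $[-\varepsilon-Ck_i,\,-\varepsilon]$ | $(\eta+\varepsilon)/k_i$ |
| $-\varepsilon<r<\varepsilon$ | $\{0\}$ | $(-\varepsilon,\,\varepsilon)$ | $0$ |
| $r=-\varepsilon$ | $[0,C]$ | $[\varepsilon,\,\varepsilon+Ck_i]$ | $(\eta-\varepsilon)/k_i$ |
| $r<-\varepsilon$ | $\{C\}$ | $(\varepsilon+Ck_i,\,+\infty)$ | $C$ |

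The last column agrees with the stated formula. ■

Let $M=\{i\in I:|r_i|=\varepsilon\}$ index the marginal support vectors, and let a subscript $M$ denote restriction to these indices. Write $\hat y_i=\hat f(\mathbf x_i)$. The next result is due to Dinuzzo et al. (2007, Propositions 1 and 2), see also Gunter and Zhu (2007). It follows from (3) by the usual active set argument.

**Proposition 1** *Suppose that $\mathbf K$ is nonsingular and that $|\eta_i|\notin\{\varepsilon,\ \varepsilon+Ck_i\}$ for all $i$. If $\mathbf y$ is replaced by $\mathbf y+\boldsymbol\delta$, with $\boldsymbol\delta$ small enough, then $\mathbf a_M$ becomes $\mathbf a_M+\mathbf K_{MM}^{-1}\boldsymbol\delta_M$ and the other coefficients do not change. In particular, the degrees of freedom are*

$$
\operatorname{tr}\left(\frac{\partial\hat{\mathbf y}}{\partial\mathbf y}\right)=\#M .
$$

**Proof.** First, the conditions (3) are also sufficient for optimality. Indeed, let $f=\sum_ib_iK_i$ with $b_i\in A(\rho_i)$, where $\rho_i=f(\mathbf x_i)-y_i$. By convexity, $CV(\rho_i+s)\ge CV(\rho_i)-b_is$ for all $s$. Hence, for every $g\in\mathcal H$,

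$$
H[f+g]-H[f]\ge-\sum_{i\in I}b_ig(\mathbf x_i)+\langle f,g\rangle+\frac12\|g\|^2=\frac12\|g\|^2 .
$$

The matrix $\mathbf K_{MM}$ is invertible because $\mathbf K$ is positive definite. It remains to check (3) for the proposed coefficients and the perturbed data.

For $i\in M$, the fitted value changes by $\delta_i$, so the residual stays equal to $r_i$. By the table and the assumption on $\eta_i$, the coefficient $a_i$ is interior to $A(r_i)$, and it remains in this interval for small $\boldsymbol\delta$. For $i\notin M$, the coefficient is unchanged and $A(\cdot)$ is constant near $r_i$. Thus (3) persists.

Consequently, $\hat{\mathbf y}$ is locally affine in $\mathbf y$, and $\partial\hat y_i/\partial y_i$ equals $1$ for $i\in M$ and $0$ otherwise. ■

## 4. Concluding Remarks

The pseudoresidual form of the representer theorem has been derived from three elementary facts: the reproducing property, the ordering of the one-sided derivatives of a convex function, and the attainment of a minimum on a compact box. The proof treats smooth points and corners alike, and makes no distinction between singular and nonsingular kernel matrices. It also shows that the equations for the coefficients and the affine pieces of $S_i$ are instances of the single identity (5).

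Since the losses at different data points are never compared, the argument holds unchanged with a separate convex loss $V_i$ for each observation. It therefore covers weighted regression and kernel classifiers without offset as well.

## Appendix A.

This appendix gives the standard verification that (1) has exactly one solution. The functional $H$ is continuous, because $V$ and the point evaluations are. Since $V(\gamma)\ge V(0)+D^+(0)\gamma$, there are constants $c_0,c_1$ such that $H[f]\ge\frac12\|f\|^2-c_1\|f\|-c_0$. Hence $\mu=\inf H$ is finite. By the convexity of $V$ and the parallelogram law,

$$
\frac14\|f-g\|^2\le H[f]+H[g]-2H\Big[\frac{f+g}{2}\Big]\le H[f]+H[g]-2\mu .
$$

Every minimizing sequence is therefore a Cauchy sequence, and its limit is a minimizer. The same inequality shows that any two minimizers coincide.

## References

A. Argyriou, L. Baldassarre, C. A. Micchelli, and M. Pontil. On sparsity inducing regularization methods for machine learning. arXiv:1303.6086, 2013.

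E. De Vito, L. Rosasco, A. Caponnetto, M. Piana, and A. Verri. Some properties of regularized kernel methods. *Journal of Machine Learning Research*, 5:1363–1390, 2004.

F. Dinuzzo. Fixed-point and coordinate descent algorithms for regularized kernel methods. arXiv:1008.5090, 2010.

F. Dinuzzo and G. De Nicolao. An algebraic characterization of the optimum of regularized kernel methods. *Machine Learning*, 74:315–345, 2009.

F. Dinuzzo, M. Neve, G. De Nicolao, and U. P. Gianazza. On the representer theorem and equivalent degrees of freedom of SVR. *Journal of Machine Learning Research*, 8:2467–2495, 2007.

L. Gunter and J. Zhu. Efficient computation and model selection for the support vector regression. *Neural Computation*, 19:1633–1655, 2007.

J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms I*. Springer, Berlin, 1993.

G. Kimeldorf and G. Wahba. Some results on Tchebycheffian spline functions. *Journal of Mathematical Analysis and Applications*, 33:82–95, 1971.

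E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

R. M. Rifkin and R. A. Lippert. Value regularization and Fenchel duality. *Journal of Machine Learning Research*, 8:441–479, 2007.

B. Schölkopf, R. Herbrich, and A. J. Smola. A generalized representer theorem. In *Computational Learning Theory*, pages 416–426. Springer, 2001.

I. Steinwart. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4:1071–1105, 2003.

M. Sugeno. *Theory of Fuzzy Integrals and Its Applications*. PhD thesis, Tokyo Institute of Technology, 1974.
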